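\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\intercal}
\newcommand{\F}{{\rm F}}
\newcommand{\op}{{\rm op}}
\newcommand{\MSE}{{\rm MSE}}
\newcommand{\MMSE}{{\rm MMSE}}
\newcommand{\OR}{{\rm MSE}_{\rm or}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{\bf Sharp Lower Bounds for Rotational Invariant Denoising of Rectangular Matrices}
\author{Claude}
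\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately an $N\times M$ matrix, $N\le M$, can be estimated under independent additive bi-rotational invariant noise with an arbitrary spectrum. Let $\lambda$ be the signal-to-noise ratio, and let $H$ be the average of $\sigma^2\tau^2/(\lambda\sigma^2+\tau^2)$ over all pairs of a signal singular value $\sigma$ and a noise singular value $\tau$. For every size and every signal, we prove that the oracle rotational invariant estimator has mean squared error at least $\frac{M-1}{2M}H$. Every deterministic continuous shrinkage of the singular values has error at least $(1-\frac{N+1}{2M})H$. If the prior is bi-rotational invariant, the operator norms are bounded and $N/M\to\alpha$, then the error of every estimator is asymptotically at least $(1-\frac\alpha2)H$. The first constant is optimal for square matrices, and the other two are optimal for every aspect ratio. We also show that the oracle error is of order $H$ when the two spectra are separated, or when the stable rank of the noise is proportional to $N$.
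\end{abstract}

\section{Introduction}

In \textit{matrix denoising} one estimates a matrix $S\in\R^{N\times M}$, $N\le M$, from a single corrupted copy
\begin{equation}\label{model}
Y=\sqrt\lambda\,S+Z .
\end{equation}
Pourkamali and Macris \cite{PM} consider \textit{bi-rotational invariant} noise, whose law is unchanged by orthogonal transformations on the left and on the right. They derive a \textit{rotational invariant estimator} (RIE), which modifies only the singular values of $Y$. They conjecture that it is optimal in its class, and for bi-rotational invariant priors they give a formula for the limiting minimum mean squared error (MMSE).

That formula involves a rectangular free convolution and the R-transform of the noise, and it does not show how small the error can be. The admissible noise may have low rank, may be an orthogonal matrix, or may have singular values of many different magnitudes. In related problems, structure of this kind permits exact separation \cite{CLMW,MT}. We ask how far the error can be lowered by the best estimator and the most favourable spectra. When $N/M\to\alpha$, the prior is bi-rotational invariant and the operator norms are bounded, our answer is
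\begin{equation}\label{limit}
\liminf_{N\to\infty}\MMSE_N(\lambda)\ \ge\ \Big(1-\frac\alpha2\Big)\iint\frac{\sigma^2\tau^2}{\lambda\sigma^2+\tau^2}\,\mu_S(d\sigma)\,\mu_Z(d\tau).
\end{equation}
Here $\mu_S,\mu_Z$ are the limiting singular value distributions, and the constant cannot be increased for any $\alpha$. The integrand is the MMSE of a scalar Gaussian channel with signal variance $\sigma^2$ and noise variance $\tau^2$. Thus every singular value of the signal interferes with every singular value of the noise, however far apart they are. We first recall what is known.

\paragraph{Finite rank.} For signals of fixed rank, the asymptotically optimal shrinkage and its error are explicit, both for Gaussian noise \cite{GD} and for bi-rotational invariant noise \cite{Nad}. Information-theoretic limits for rank-one signals in invariant noise are studied in \cite{Chen}.

\paragraph{Linear rank, independent noise entries.} For invariant priors and Gaussian noise, formulas for the optimal estimator and the limiting MMSE appear in \cite{BABP,MKMZ,TEKMZ,PBM,PM}. The recent works \cite{He,YD} analyse estimators for noise with independent non-Gaussian entries.

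\paragraph{Linear rank, invariant noise.} RIEs for general invariant noise were derived in \cite{BABP} for symmetric matrices, and in \cite{PM,LMG} for rectangular ones. These descriptions are asymptotic and depend implicitly on the two spectra. We know of no earlier explicit lower bound that covers all spectra. The usual Cram\'er--Rao and entropy bounds do not apply directly, because a matrix with prescribed singular values has no density.

\paragraph{Main contributions.} The noise is always bi-rotational invariant and independent of the signal. Let $H$ be the finite-size version of the integral in \eqref{limit}.
\begin{itemize}
\item We prove lower bounds with no condition on the dimensions or the spectra:
\begin{itemize}
\item The oracle RIE has error at least $\frac{M-1}{2M}H$. For bi-rotational invariant priors, so does every estimator. The constant is optimal when $N=M$.
\item Every deterministic continuous shrinkage function has error at least $(1-\frac{N+1}{2M})H$. The constant is optimal for all $N\le M$ and every nonzero noise spectrum.
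\end{itemize}
\item For bounded operator norms, the second bound also holds for the oracle, up to a remainder that vanishes as $N\to\infty$. This gives \eqref{limit}.
\item We prove upper bounds of order $H$ for the oracle when the spectra are separated, and when the noise has stable rank proportional to $N$. Any two spectra become separated after each singular value is changed by a factor of at most $4$.
\end{itemize}

Section \ref{sec:model} defines the estimators and states the lower bounds. Section \ref{sec:sharp} shows that they are sharp, and Section \ref{sec:ex} gives examples. The proofs are in Section \ref{sec:proofs}, and three standard facts are recalled in Appendix \ref{app}.

\textit{Notation}: We write $\langle A,B\rangle=\Tr A^\T B$. The Frobenius and operator norms are $\|\cdot\|_\F$ and $\|\cdot\|_\op$. The letter $C$ and the symbol $O(\cdot)$ stand for universal constants.

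\section{Denoising Model and Lower Bounds}\label{sec:model}

In \eqref{model}, let $\lambda>0$ and let $S,Z$ be independent and bi-rotational invariant, with singular values
\[
\sigma_1\ge\dots\ge\sigma_N\ge0,\qquad \tau_1\ge\dots\ge\tau_N\ge0 .
\]
Unless stated otherwise, these values are deterministic and known. Lower bounds for random spectra follow by conditioning. The error of an estimator $\Theta$ is $\frac1N\E\|S-\Theta\|_\F^2$, and $\MMSE$ is its minimum over all functions of $Y$.

\subsection{Rotational Invariant Estimators}

Let $Y=\sum_{j=1}^N\gamma_ju_jv_j^\T$ be a singular value decomposition (SVD). An RIE has the form $\Xi=\sum_j\xi_ju_jv_j^\T$. We use two kinds.

The \textit{oracle} takes the best coefficients, $\xi_j^*=u_j^\T Sv_j$. If the SVD is not unique, it also takes the most favourable SVD. Its error is denoted by $\OR$.

A \textit{shrinkage function} is a deterministic continuous function $\xi:[0,\infty)\to\R$ with $\xi(0)=0$. It may depend on $\lambda$, the dimensions and both spectra. It defines the estimator $\xi(Y)=\sum_j\xi(\gamma_j)u_jv_j^\T$, with error $\MSE_\xi$.

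Averaging over the two orthogonal groups gives an equivariant version of $\E[S\mid Y]$. Equivariant estimators are RIEs \cite[Lemma 5.1]{PM}. Hence
\begin{equation}\label{order}
\OR\le\MMSE\le\MSE_\xi .
\end{equation}
Because $Z$ is invariant, $\OR$ and $\MSE_\xi$ do not change if $S$ is replaced by any fixed matrix with the same singular values. Our bounds on these two quantities therefore need no prior.

\subsection{The Harmonic Mean Bound}

With the convention $0/0=0$, put
\[
H=\frac1{N^2}\sum_{i,k=1}^N\frac{\sigma_i^2\tau_k^2}{\lambda\sigma_i^2+\tau_k^2},
\qquad c_{N,M}=1-\frac{N+1}{2M}.
\]

\begin{theorem}[\textbf{Lower bounds}]\label{thm:main}
There is a universal sequence $\epsilon_N\to0$ such that the following hold for all $1\le N\le M$, all $\lambda>0$ and all spectra.
\begin{enumerate}
\item[(a)] $\OR\ge\frac{M-1}{2M}\,H$.
\item[(b)] $\MSE_\xi\ge c_{N,M}\,H$ for every shrinkage function $\xi$.
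\item[(c)] $\OR\ge c_{N,M}\,H-\epsilon_N\max(\sigma_1^2,\tau_1^2/\lambda)$.
\end{enumerate}
By \eqref{order}, parts (a) and (c) also hold for the MMSE.
\end{theorem}

\begin{remark}
For $N=M$ the constants in (a) and (c) coincide, so no remainder is needed. For $N<M$ we do not know whether it can be removed in general, and our proof gives only a very slow rate for $\epsilon_N$. The proof of (b) applies to every RIE that is the gradient of a $C^1$ function of $Y$. By Tweedie's formula, this includes the posterior mean under i.i.d.\ Gaussian noise and a bi-rotational invariant prior. In that case $\MMSE\ge c_{N,M}\,\E H$ at every size.
\end{remark}

\subsection{Asymptotic MMSE}

\begin{corollary}[\textbf{MMSE}]\label{cor}
Let $S,Z$ be independent and bi-rotational invariant, with possibly random spectra, and let $N/M\to\alpha\in[0,1]$. Suppose that their empirical singular value distributions converge weakly in probability to deterministic laws $\mu_S,\mu_Z$. If $\E\|S\|_\op^2$ and $\E\|Z\|_\op^2$ are bounded, then \eqref{limit} holds. Without this condition on the norms, \eqref{limit} holds with $\frac12$ in place of $1-\frac\alpha2$.
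\end{corollary}

In particular, the MMSE stays bounded away from zero whenever neither $\mu_S$ nor $\mu_Z$ is $\delta_0$.

\begin{remark}[Gain over linear shrinkage]
Let $m_S,m_Z>0$ be the second moments of $\mu_S,\mu_Z$, and write their fourth moments as $\kappa_Sm_S^2$ and $\kappa_Zm_Z^2$. By the Cauchy--Schwarz inequality, the integral in \eqref{limit} is at least $(\kappa_Z/m_S+\lambda\kappa_S/m_Z)^{-1}$. For bounded spectra, the best scalar multiple of $Y$ has limiting error $(1/m_S+\lambda/m_Z)^{-1}$. So no estimator improves on it by more than the factor $\max(\kappa_S,\kappa_Z)/(1-\frac\alpha2)$, at any $\lambda$.
\end{remark}

\section{Sharpness}\label{sec:sharp}

\subsection{The Constant}

\begin{theorem}[\textbf{Extremal signals}]\label{thm:const}
Let the noise spectrum be arbitrary, let $\sigma_1=\dots=\sigma_N=1$, and let $\lambda\ge\tau_1^2$. There is a shrinkage function, depending only on $\lambda$, such that
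\[
\MSE_\xi\le\Big(c_{N,M}+\frac{17\,\tau_1}{\sqrt\lambda}\Big)H .
\]
\end{theorem}

Letting $\lambda\to\infty$ shows that the constant in Theorem \ref{thm:main}(b) is optimal for each nonzero noise spectrum. The same is true of the constant in (a) when $N=M$. Since the estimate is uniform in the dimensions, the constant in \eqref{limit} is optimal for every $\alpha$ and every compactly supported $\mu_Z\ne\delta_0$.

\subsection{The Order of Magnitude}

\begin{theorem}[\textbf{Upper bounds}]\label{thm:upper}
Let $\tau_1>0$.
\begin{enumerate}
\item[(a)] For every signal spectrum,
\[
\OR\le\frac4N\sum_{i=1}^N\min(\sigma_i^2,\tau_i^2/\lambda)\le 8\,\frac{N\tau_1^2}{\sum_k\tau_k^2}\,H .
\]
\item[(b)] Suppose that $|\sqrt\lambda\sigma_i-\tau_k|\ge\delta\sqrt\lambda\sigma_i$ for all $i,k$, where $0<\delta\le1$. Then
\[
\MSE_\xi\le 64\,\delta^{-2}H\qquad\text{for}\qquad
\xi(\gamma)=\frac1{\sqrt\lambda}\min\Big(\gamma,\ \frac1\delta\min_k|\gamma-\tau_k|\Big).
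\]
\end{enumerate}
\end{theorem}

The estimator in (b) does not use the spectrum of the signal.

\begin{remark}
Take any two spectra. Round each nonzero $\sqrt\lambda\sigma_i$ down to an even power of $2$, and each nonzero $\tau_k$ down to an odd power of $2$. This does not increase $H$, and (b) then applies with $\delta=\frac12$. Now consider any lower bound for the MMSE that is valid for all spectra. Suppose it changes by a factor of at most $K$ when the singular values are multiplied by numbers in $[\frac14,1]$. Then it is at most $256KH$. In this sense $H$ is, up to a constant, the largest lower bound that is insensitive to the exact positions of the singular values.
\end{remark}

\section{Examples}\label{sec:ex}

\paragraph{Orthogonal signal and noise.} Let $N=M$, $\sigma_i=\tau_k=1$ and $\lambda\ne1$. Write the eigenvalues of the Haar matrix $SZ^\T$ as $e^{{\rm i}\theta_j}$. Then
\[
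\gamma_j^2=1+\lambda+2\sqrt\lambda\cos\theta_j,\qquad \gamma_j\xi_j^*=\sqrt\lambda+\cos\theta_j .
\]
So the oracle is a shrinkage function, and
\[
\lim_{N\to\infty}\MMSE=\int_0^{2\pi}\frac{\sin^2\theta}{1+\lambda+2\sqrt\lambda\cos\theta}\,\frac{d\theta}{2\pi}=\frac1{2\max(1,\lambda)} .
\]
The bound \eqref{limit} is $\frac1{2(1+\lambda)}$. It is asymptotically exact both as $\lambda\to0$ and as $\lambda\to\infty$.

\paragraph{Signal and noise with sparse spectra.} Let both matrices have $\rho N$ singular values equal to $1$ and the others equal to $0$, so that $H=\rho^2/(1+\lambda)$. If $M\ge2$ and $\lambda$ stays away from $1$, Theorems \ref{thm:main} and \ref{thm:upper} show that the MMSE has this order, uniformly in $\rho$. At $\lambda=1$ the two matrices are exchangeable. Hence $\E[S\mid Y]=Y/2$ and $\MMSE=\rho/2=H/\rho$. Thus no universal multiple of $H$ bounds the MMSE from above.

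\paragraph{Non-rotational invariant signal.} The bounds for general estimators do need an invariant prior. Let $M\ge2$, let the noise spectrum be fixed, and let $S$ take finitely many values, as does the Bernoulli--Rademacher signal of \cite{PM}. For $\Delta\ne0$, the equality $\|Z+\Delta\|_\F=\|Z\|_\F$ forces $\langle Z,\Delta\rangle$ to take a given nonzero value. This has probability zero, because $\langle Z,\Delta\rangle$ is an analytic function of the right rotation with mean zero on each component of $O(M)$. Hence $Y$ determines $S$ almost surely, while every RIE has error at least $\frac14\E H$.

\section{Proofs}\label{sec:proofs}

Replacing $S$ by $\sqrt\lambda S$ multiplies all errors and $H$ by $\lambda$, so we take $\lambda=1$. Write
\begin{equation}\label{frames}
S=\sum_i\sigma_i\,e_if_i^\T,\qquad Z=\sum_k\tau_k\,p_kq_k^\T,
\end{equation}
where $(e_i),(f_i),(p_k),(q_k)$ are independent uniformly random orthonormal bases. Put
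\[
a_i=\sigma_i^2,\qquad b_k=\tau_k^2,\qquad h_\varepsilon(a,b)=\frac{ab}{a+b+\varepsilon},
\]
so that $N^2H=\sum_{i,k}h_0(a_i,b_k)$. The lower bounds start from the inequality
\begin{equation}\label{dual}
\|S-\Xi\|_\F^2\ge2\langle S-\Xi,W\rangle-\|W\|_\F^2,
\end{equation}
which holds for every $W$. We construct two test matrices $W$ that are uncorrelated with $\Xi$. The first is an infinitesimal rotation of $Y$, and contributes $\frac\alpha2$ to the constant in \eqref{limit}. The second moves the row spaces of $S$ and $Z$, and contributes $1-\alpha$.

\subsection{A Test Matrix from Rotations}

The next statement allows either dimension to be the larger one.

\begin{proposition}\label{prop:rot}
Let $S,Z\in\R^{n\times m}$ be as in \eqref{frames}, let $Y=S+Z$, and let $\varepsilon>0$. There is a random antisymmetric $n\times n$ matrix $\Omega$, which changes sign when all the $q_k$ do, such that
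\[
\E\big[2\langle S,\Omega Y\rangle-\|\Omega Y\|_\F^2\big]\ge\frac{n-1}{2nm}\sum_{i,k}h_\varepsilon(a_i,b_k).
\]
\end{proposition}

For $n=1$ take $\Omega=0$. From now on let $n\ge2$, and extend $(a_i)$ and $(b_k)$ by zeros to length $n$ if $n>m$.

\subsubsection{Leverage scores}

Give the space of antisymmetric $n\times n$ matrices the inner product $(\Omega,\Omega')=\frac12\langle\Omega,\Omega'\rangle$. The matrices $X_{ik}=e_ip_k^\T-p_ke_i^\T$ satisfy $(\Omega,X_{ik})=e_i^\T\Omega p_k$. Define an operator on this space by
\[
\cL\,\Omega=\sum_{i,k=1}^n(a_i+b_k+\varepsilon)\,(\Omega,X_{ik})\,X_{ik}.
\]
Since $(e_i)$ and $(p_k)$ are complete bases,
\begin{equation}\label{form}
(\Omega,\cL\Omega)=\|\Omega S\|_\F^2+\|\Omega Z\|_\F^2+\varepsilon\|\Omega\|_\F^2 .
\end{equation}
So $\cL$ is positive definite. Its \textit{leverage scores}
\[
\ell_{ik}=(a_i+b_k+\varepsilon)\,(X_{ik},\cL^{-1}X_{ik})
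\]
sum to the dimension $n(n-1)/2$. Their average is therefore $\frac{n-1}{2n}$. The key lemma says that the pairs of large singular values receive at least their share.

\begin{lemma}\label{lem:lev}
For all nonincreasing nonnegative sequences $a,b$ and all $0\le r,s\le n$,
\[
D_{r,s}(a,b):=\sum_{i\le r}\sum_{k\le s}\Big(\E\,\ell_{ik}-\frac{n-1}{2n}\Big)\ge0 .
\]
\end{lemma}

\begin{proof}
Let $d_{r,s}$ be the infimum of $D_{r,s}(a,b)$ over all such sequences. Then $d_{0,s}=d_{r,0}=d_{n,n}=0$.

Fix $r\ge1$ and replace $a$ by $a'=(a_1,\dots,a_r,a_r,\dots,a_r)$. This increases $\cL$ in the positive semidefinite order, so it decreases $\cL^{-1}$. The weights $a_i+b_k+\varepsilon$ with $i\le r$ are unchanged. Hence $D_{r,s}(a,b)\ge D_{r,s}(a',b)$.

For the sequence $a'$, a permutation of $e_r,\dots,e_n$ preserves both $\cL$ and the joint law of the bases. So, for each $k$, the value $\E\,\ell_{ik}$ is the same for all $i\ge r$. Thus $j\mapsto D_{j,s}(a',b)$ is affine on $\{r-1,\dots,n\}$. Its value at $r$ is a convex combination of its values at $r-1$ and $n$. This proves the first inequality below, and the same argument applied to $b$ proves the second:
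\[
d_{r,s}\ge\min(d_{r-1,s},\,d_{n,s}),\qquad d_{n,s}\ge\min(d_{n,s-1},\,d_{n,n})\qquad(r,s\ge1).
\]
The second gives $d_{n,s}\ge0$ by induction on $s$. The first then gives $d_{r,s}\ge0$ by induction on $r$.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:rot}}

The function $h_\varepsilon$ vanishes on both axes, and
\[
\partial_x\partial_yh_\varepsilon(x,y)=\frac{2xy+\varepsilon(x+y+\varepsilon)}{(x+y+\varepsilon)^3}\ge0 .
\]
Write $h_\varepsilon(a_i,b_k)$ as the integral of this derivative over $[0,a_i)\times[0,b_k)$. For fixed $(x,y)$, the set of pairs with $a_i>x$ and $b_k>y$ has the form $\{i\le r,\ k\le s\}$. Lemma \ref{lem:lev} therefore gives
\begin{equation}\label{weighted}
\sum_{i,k}h_\varepsilon(a_i,b_k)\,\E\,\ell_{ik}\ge\frac{n-1}{2n}\sum_{i,k}h_\varepsilon(a_i,b_k).
\end{equation}

For antisymmetric $\Omega$ we have $\langle S,\Omega S\rangle=0$. Hence
\[
\langle S,\Omega Y\rangle=(\Omega,B),\qquad B=\sum_{i,k\le\min(n,m)}\sigma_i\tau_k\,(f_i^\T q_k)\,X_{ik}.
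\]
Choose $\Omega=\cL^{-1}B$. When all the $q_k$ change sign, so do $\Omega$ and $Z$. Thus $\E\langle\Omega S,\Omega Z\rangle=0$, and \eqref{form} yields $\E\|\Omega Y\|_\F^2\le\E(B,\cL^{-1}B)$.

The variables $f_i^\T q_k$ are centred and uncorrelated, with variance $1/m$. They are independent of $\cL$ and the $X_{ik}$, which involve only the left singular vectors. Therefore
\[
\E\big[2\langle S,\Omega Y\rangle-\|\Omega Y\|_\F^2\big]\ge\E(B,\cL^{-1}B)=\frac1m\sum_{i,k}h_\varepsilon(a_i,b_k)\,\E\,\ell_{ik}.
\]
Now apply \eqref{weighted}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}(a)}

Apply Proposition \ref{prop:rot} to $S^\T$ and $Z^\T$, so that $(n,m)=(M,N)$. Put $W=Y\Omega^\T$. For any SVD of $Y$ and any coefficients $\xi_j$,
\[
\langle\Xi,W\rangle=\sum_j\xi_j\gamma_j\,v_j^\T\Omega^\T v_j=0 .
\]
By \eqref{dual}, $N\,\OR\ge\frac{M-1}{2MN}\sum_{i,k}h_\varepsilon(a_i,b_k)$. Let $\varepsilon\to0$. \hfill$\square$

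\subsection{Proof of Theorem \ref{thm:main}(b)}

\subsubsection{A test matrix from the row spaces}

In this subsection all sums run over $i,k\le N$. Let $F=I_M-\sum_if_if_i^\T$ and $Q=I_M-\sum_kq_kq_k^\T$, so that $SF=ZQ=0$. Define
\[
K_{ik}=\frac{\sigma_i\tau_k}{a_i+b_k}\,e_i^\T p_k,\qquad
W_1=\sum_{i,k}K_{ik}\,\tau_k\,p_kf_i^\T Q,\qquad
W_2=\sum_{i,k}K_{ik}\,\sigma_i\,e_iq_k^\T F .
\]

\begin{lemma}\label{lem:stein}
If $\Xi=\nabla\phi(Y)$ with $\phi\in C^1(\R^{N\times M})$, then $\E\langle\Xi,W_1-W_2\rangle=0$. The same holds if $\Xi=\xi(Y)$ for a shrinkage function $\xi$.
\end{lemma}

\begin{proof}
If $M=N$, then $W_1=W_2=0$. Let $M>N$, and condition on all the vectors that occur in \eqref{frames} except $q_k$. Then $q_k$ is uniform on a unit sphere of dimension $M-N$, and $Q$ is the projection onto the tangent space at $q_k$. The Euclidean gradient of $\phi(Y)$ in $q_k$ is $\tau_k\Xi^\T p_k$. By \eqref{sphere},
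\[
\E\big[K_{ik}\langle\Xi,\tau_kp_kf_i^\T Q\rangle\big]=(M-N)\,\E\big[K_{ik}\,(f_i^\T q_k)\,\phi(Y)\big].
\]
Integrating by parts in $f_i$ instead gives
\[
\E\big[K_{ik}\langle\Xi,\sigma_ie_iq_k^\T F\rangle\big]=(M-N)\,\E\big[K_{ik}\,(f_i^\T q_k)\,\phi(Y)\big].
\]
Subtracting and summing over $i,k$ proves the first claim.

If $\xi(\gamma)=\gamma^{2r-1}$, then $\xi(Y)$ is the gradient of $\frac1{2r}\Tr(YY^\T)^r$. Every shrinkage function is a uniform limit of odd polynomials on $[0,\sigma_1+\tau_1]$. This proves the second claim.
\end{proof}

\subsubsection{Concluding the proof}

Put $\beta=1-N/M$. We have $\E Q=\E F=\beta I_M$ and $\E(e_i^\T p_k)^2=1/N$. The matrix $W_1$ depends on $(q_k)$ only through $Q$, and $W_2$ depends on $(f_i)$ only through $F$. Hence
\begin{equation}\label{moments}
\begin{gathered}
\langle S,W_2\rangle=0,\qquad
\E\langle S,W_1\rangle=\beta\,\E\sum_{i,k}K_{ik}\,\sigma_i\tau_k\,e_i^\T p_k=\beta NH,\\
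\E\|W_1\|_\F^2+\E\|W_2\|_\F^2=\beta\,\E\sum_{i,k}K_{ik}^2(b_k+a_i)=\beta NH .
\end{gathered}
\end{equation}

Take $\Omega$ from Proposition \ref{prop:rot} with $(n,m)=(N,M)$, and use \eqref{dual} with
\[
W=W_1-W_2+\Omega Y .
\]
Every RIE is orthogonal to $\Omega Y$, because $u_j^\T\Omega u_j=0$. Together with Lemma \ref{lem:stein}, this gives $\E\langle\xi(Y),W\rangle=0$.

When all the $q_k$ change sign, $S$ and $W_1$ are unchanged, while $Z$, $W_2$ and $\Omega$ change sign. So the three cross terms
\[
\langle W_1,W_2\rangle,\qquad
\langle W_1,\Omega Y\rangle=\langle W_1,\Omega S\rangle,\qquad
\langle W_2,\Omega Y\rangle=\langle W_2,\Omega Z\rangle
\]
all have mean zero. By \eqref{moments} and Proposition \ref{prop:rot},
\[
N\,\MSE_\xi\ge\beta NH+\frac{N-1}{2NM}\sum_{i,k}h_\varepsilon(a_i,b_k).
\]
Let $\varepsilon\to0$ and note that $\beta+\frac{N-1}{2M}=c_{N,M}$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}(c)}

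The oracle need not be a gradient, so Lemma \ref{lem:stein} does not cover it. Part (c) follows from (b) and the next proposition.

\begin{proposition}\label{prop:smooth}
There is a universal sequence $\epsilon_N\to0$ such that, for all $M\ge N$ and all spectra,
\[
\inf_\xi\MSE_\xi\le\OR+\epsilon_N\max(\sigma_1^2,\tau_1^2).
\]
\end{proposition}

This self-averaging of the oracle underlies the derivations in \cite{BABP,PM}, and we use it only as a tool. We prove it because we need it uniformly in the spectra. The method is integration by parts on the group, as in \cite{PV}. By scaling, assume that $\sigma_1,\tau_1\le1$.

\subsubsection{Choice of the shrinkage function}

Use the SVD chosen by the oracle, and put $\zeta_j=u_j^\T Zv_j=\gamma_j-\xi_j^*$. Then $|\zeta_j|\le1$. Let
\[
\cY=\begin{pmatrix}0&Y\\Y^\T&0\end{pmatrix},\qquad
\cZ=\begin{pmatrix}0&Z\\Z^\T&0\end{pmatrix},\qquad
\Pi=\begin{pmatrix}I_N&0\\0&0\end{pmatrix},\qquad
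\tr A=\frac1N\Tr\Pi A .
\]
The matrix $\cY$ has eigenvectors $(u_j,\pm v_j)/\sqrt2$ with eigenvalues $\pm\gamma_j$, and $M-N$ further null vectors. Denote its eigenvalues by $y_\mu\in[-2,2]$, and use Greek indices for matrix entries in this eigenbasis. The diagonal entries of $\cZ$ on the first $2N$ eigenvectors are $\pm\zeta_j$.

For $z=x-{\rm i}\eta$ with $0<\eta\le\frac13$, put $\cG=(z-\cY)^{-1}$ and $\cP=\cG\cZ\cG^*$. Evaluating the traces in the basis $(u_j,0)$, and using $\cG(u_j,0)=(zu_j,\gamma_jv_j)/(z^2-\gamma_j^2)$, we find
\begin{equation}\label{traces}
\tr\cG=\frac1{2N}\sum_{j,\pm}\frac1{z\mp\gamma_j},\qquad
\tr\cZ\cG=\tr\cG\cZ=\frac1{2N}\sum_{j,\pm}\frac{\pm\zeta_j}{z\mp\gamma_j},\qquad
\eta\tr\cP=\im\tr\cZ\cG .
\end{equation}
Define three deterministic functions of $x$:
\[
g=\E\tr\cG,\qquad l=\E\tr\cZ\cG,\qquad t=\E\tr\cZ\cP .
\]
The ratio $\varphi=\im l/\im g$ is odd and bounded by $1$. Let
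\[
\chi(y)=\frac1\pi\int\frac{\eta\,\varphi(x)}{(x-y)^2+\eta^2}\,dx,\qquad \xi(\gamma)=\gamma-\chi(\gamma).
\]
Then $\xi$ is a shrinkage function. By \eqref{traces} and Jensen's inequality,
\[
\frac1N\E\sum_j\chi(\gamma_j)\zeta_j=\frac1\pi\int\varphi\,\im l\,dx,\qquad
\frac1N\E\sum_j\chi(\gamma_j)^2\le\frac1\pi\int\varphi^2\,\im g\,dx .
\]
Since $\cP$ is Hermitian and $\Pi\cZ+\cZ\Pi=\cZ$, we have $\re t=\frac1{2N}\E\Tr\cZ\cP$. A residue computation gives
\[
\frac\eta\pi\int\re t\,dx=\frac1{2N}\E\sum_{\mu,\nu}\cZ_{\mu\nu}^2\frac{4\eta^2}{(y_\mu-y_\nu)^2+4\eta^2}\ge\frac1N\E\sum_j\zeta_j^2 .
\]
Combining these three relations,
\begin{equation}\label{excess}
\MSE_\xi-\OR=\frac1N\E\sum_j\big(\chi(\gamma_j)-\zeta_j\big)^2\le\frac1\pi\int R\,dx,
\qquad R=\eta\re t-\frac{(\im l)^2}{\im g}.
\end{equation}

\subsubsection{A resolvent relation}

For $r,s\le N$, let $\omega=E_{rs}-E_{sr}$, where the $E_{rs}$ are the matrix units of size $N+M$. The law of $\cZ$ is invariant under $\cZ\mapsto e^{\vartheta\omega}\cZ e^{-\vartheta\omega}$. So the corresponding derivative of $\cP$ at $\vartheta=0$,
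\[
\cG[\omega,\cZ]\cP+\cG[\omega,\cZ]\cG^*+\cP[\omega,\cZ]\cG^*,
\]
has mean zero. Take its $(r,s)$ entry and sum over $r,s\le N$. A term $A\omega A'$ contributes
\[
N^2\tr A\,\tr A'-\sum_{r,s\le N}A_{rs}A'_{rs},
\]
and the last sum has modulus at most $N\|A\|_\op\|A'\|_\op$. The six leading terms form three complex conjugate pairs with opposite signs. Therefore
\[
\E\,\im\Big[\tr\cG\,\tr\cZ\cP-\tr\cZ\cG\,\tr\cP+\tr\cG\,\overline{\tr\cZ\cG}\Big]=O(\eta^{-3}N^{-1}).
\]

All these traces are invariant under simultaneous rotations of $S$ and $Z$. We may therefore fix $S$ and write $Z=UZ_0V^\T$ with independent Haar matrices $U,V$. By the resolvent identity and the bound $|\tr A|\le N^{-1/2}\|A\|_\F$, the traces $\tr\cG$ and $\tr\cZ\cG$ are $C\eta^{-2}N^{-1/2}$-Lipschitz in $U$ and in $V$. By Appendix \ref{app}, their standard deviations are $O(\eta^{-2}N^{-1/2})$. Every trace in the last display has modulus at most $\eta^{-2}$. So the expectations factorize with error $O(\eta^{-4}N^{-1/2})$.

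Multiplying by $\eta$ and using \eqref{traces}, we obtain
\[
\eta\im(gt)-(\im l)^2+\eta\im(g\bar l)=O(\eta^{-3}N^{-1/2}).
\]
Since $\im(gt)=\im g\,\re t+\re g\,\im t$, it follows that
\begin{equation}\label{relation}
R\,\im g\le\eta\,|g|\big(|\im t|+|l|\big)+C\eta^{-3}N^{-1/2}.
\end{equation}

\subsubsection{Concluding the proof}

Let $w(x)=\frac\eta N\E\|\Pi\cZ\cG\|_\F^2$. Since $\int\eta\,\cG\cG^*dx=\pi I$, we have $\int w\,dx\le\pi$. Also $\frac\eta N\E\|\cG^*\Pi\|_\F^2=\im g$. The Cauchy--Schwarz inequality gives $\eta^2|t|^2\le w\im g$. As $R\le\eta|t|$, the positive part of $R$ satisfies
\[
R_+^3\le w\cdot R_+\im g .
\]
On $[-3,3]$, insert \eqref{relation}, take cube roots and apply H\"older's inequality with three factors. By \eqref{traces}, the integrals of $|g|$ and $|l|$ over this interval are at most $C\ln(1/\eta)$. For $|x|>3$, use $R\le\eta(|x|-2)^{-2}$. With $\Lambda(\eta)=\eta\int|\im t|\,dx$, the result is
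\begin{equation}\label{final}
\int R_+\,dx\le C\Big[\Lambda(\eta)\ln\frac1\eta+\eta\ln^2\frac1\eta+\eta^{-3}N^{-1/2}\Big]^{1/3}.
\end{equation}

It remains to choose $\eta$. In the eigenbasis of $\cY$,
\[
t=\E\sum_{\mu,\nu}\frac{k_{\mu\nu}}{(z-y_\mu)(\bar z-y_\nu)},\qquad k_{\mu\nu}=\frac1N(\Pi\cZ)_{\nu\mu}\cZ_{\mu\nu}.
\]
The coefficients are real, and $\sum|k_{\mu\nu}|\le\frac1N\|\Pi\cZ\|_\F\|\cZ\|_\F\le\sqrt2$. With $d=y_\mu-y_\nu$,
\[
\eta\int\Big|\im\frac1{(z-y_\mu)(\bar z-y_\nu)}\Big|\,dx
=\int\frac{\eta^2|d|\,dx}{|z-y_\mu|^2|z-y_\nu|^2}=\frac{2\pi\eta|d|}{d^2+4\eta^2}.
\]
The integral of the last expression against $d\eta/\eta$ is at most $\pi^2/2$. Hence $\int_0^{1/3}\Lambda(\eta)\,d\eta/\eta\le C$.

For large $N$, put
\[
J_N=\int_{N^{-1/10}}^{1/\ln N}\frac{d\eta}{\eta\ln(1/\eta)},
\]
which tends to infinity. Some $\eta\in[N^{-1/10},1/\ln N]$ satisfies $\Lambda(\eta)\ln(1/\eta)\le C/J_N$. For this $\eta$, all three terms in \eqref{final} tend to zero, uniformly in $M$ and in the spectra. For the finitely many remaining $N$, take $\xi=0$ and $\epsilon_N=1$. With \eqref{excess}, this proves Proposition \ref{prop:smooth}. \hfill$\square$

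\subsection{Proof of Corollary \ref{cor}}

Conditionally on their singular values, $S$ and $Z$ are distributed as in Section \ref{sec:model}. Revealing these values cannot increase the MMSE. Apply part (c) or part (a) of Theorem \ref{thm:main} conditionally, and take expectations. The integrand in \eqref{limit} is continuous and nonnegative. Truncating it shows that $\liminf\E H$ is at least its integral against $\mu_S\otimes\mu_Z$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:const}}

After absorbing $\sqrt\lambda$ into the signal, we have $SS^\T=\sigma^2I_N$ and $\kappa:=\tau_1/\sigma\le1$. Take $\xi(\gamma)=\frac32\gamma-\gamma^3/(2\sigma^2)$, which is one Newton--Schulz step towards the polar factor. Expanding $YY^\T Y$ gives
\[
\xi(Y)-S=Z-\frac{(ZS^\T+SZ^\T)S}{2\sigma^2}+\Delta,\qquad
\|\Delta\|_\F\le\frac{3\kappa+\kappa^2}2\|Z\|_\F\le2\kappa\|Z\|_\F .
\]
The first two terms on the right are the projection of $Z$ onto the orthogonal complement of $\{AS:A=A^\T\}$. This complement has dimension $NM-N(N+1)/2=c_{N,M}NM$. The entries of $Z$ are centred and uncorrelated, with equal variances. So the projection has mean squared norm $c_{N,M}\|Z\|_\F^2$.

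Finally, $NH\ge\|Z\|_\F^2/(1+\kappa^2)$. Hence
\[
\MSE_\xi\le\big(\sqrt{c_{N,M}}+2\kappa\big)^2(1+\kappa^2)\,H\le(c_{N,M}+17\kappa)\,H .
\]
\hfill$\square$

\subsection{Proof of Theorem \ref{thm:upper}}

\subsubsection{Part (a)}

Write $S$ and $Z$ in complete singular bases of $Y$. Their off-diagonal entries are opposite, and the oracle's squared error is the sum of the squares of these entries. Let $I$ be a uniformly random subset of $\{1,\dots,M\}$. Consider the submatrix of $S$ with row indices in $I\cap\{1,\dots,N\}$ and column indices outside $I$.

This is also a submatrix of $-Z$, so its $i$-th singular value is at most $\min(\sigma_i,\tau_i)$. It contains each off-diagonal entry with probability $\frac14$. Averaging its squared norm over $I$ gives the first inequality. The second follows from
\[
h_0(a_i,b_k)\ge\frac{b_k}{b_1}h_0(a_i,b_1)\ge\frac{b_k}{2b_1}\min(a_i,b_i).
\]

\subsubsection{Part (b)}

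We approximate $S$ and $Z$ by matrices with orthogonal row spaces and orthogonal column spaces. The ordered Gram--Schmidt construction is borrowed from quantum hypothesis testing \cite{NS,Li}.

\begin{lemma}\label{lem:gs}
Let $(e_i),(p_k)$ be independent uniformly random orthonormal bases of $\R^n$. Let $A=\sum_ia_ie_ie_i^\T$ and $A'=\sum_kb_kp_kp_k^\T$, with nonincreasing nonnegative weights. There is a random orthogonal projection $P$ such that both $\E\Tr(I-P)A$ and $\E\Tr PA'$ are at most $\frac1n\sum_{i,k}\min(a_i,b_k)$.
\end{lemma}

\begin{proof}
Merge the two bases into one list, in order of nonincreasing weight. The first $n$ vectors are almost surely linearly independent. Apply Gram--Schmidt to them, and call the resulting vectors $\tilde e_i$ or $\tilde p_k$ according to their origin. Let $P$ project onto the span of the $\tilde e_i$.

Suppose that $p_k$ is among the first $n$ vectors, and that the vectors of the other basis preceding it are $e_1,\dots,e_r$. Then $r<n$, and $\tilde p_k$ is orthogonal to $e_1,\dots,e_r$. Given $(e_i)$, the law of $\tilde p_k$ is invariant under orthogonal maps that fix these $r$ vectors. Hence
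\[
\E\,\tilde p_k^\T A\tilde p_k=\frac1{n-r}\sum_{i>r}a_i\le\frac1n\sum_i\min(a_i,b_k).
\]
The inequality holds because $a_i\ge b_k$ for $i\le r$ and $a_i\le b_k$ for $i>r$. Summing over $k$ bounds $\E\Tr(I-P)A$. The other bound is symmetric.
\end{proof}

Apply the lemma to $SS^\T,ZZ^\T$ and to $S^\T S,Z^\T Z$, obtaining projections $P_1$ and $P_2$. Put $S'=P_1SP_2$ and $Z'=(I-P_1)Z(I-P_2)$. Since $\min(a,b)\le2h_0(a,b)$,
\[
\E\|S-S'\|_\F^2\le\Big(\frac1N+\frac1M\Big)\sum_{i,k}\min(a_i,b_k)\le4NH,
\]
and the same bound holds for $\E\|Z-Z'\|_\F^2$.

The function $\xi$ is $\delta^{-1}$-Lipschitz and satisfies $\xi(S)=S$ and $\xi(Z)=0$. The matrices $S'$ and $Z'$ have orthogonal row spaces and orthogonal column spaces, so $\xi(S'+Z')=\xi(S')+\xi(Z')$. Three applications of \eqref{lip} give
\[
\|\xi(Y)-S\|_\F=\|\xi(Y)-\xi(S)-\xi(Z)\|_\F\le\frac2\delta\big(\|S-S'\|_\F+\|Z-Z'\|_\F\big).
\]
Squaring and taking expectations yields $N\,\MSE_\xi\le64\,\delta^{-2}NH$. \hfill$\square$

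\appendix
\section{Reminder on Three Standard Facts}\label{app}

\paragraph{Integration by parts on a sphere.} Let $q$ be uniform on the unit sphere of a subspace of $\R^M$ of dimension $d+1\ge2$. Let $Q$ be the projection onto the tangent space at $q$. For fixed $f\in\R^M$ and $\psi\in C^1(\R^M)$,
\begin{equation}\label{sphere}
\E\big[f^\T Q\,\nabla\psi(q)\big]=d\;\E\big[(f^\T q)\,\psi(q)\big].
\end{equation}
Indeed, the function $q\mapsto f^\T q$ has spherical gradient $Qf$ and spherical Laplacian $-d\,f^\T q$.

\paragraph{Lipschitz shrinkage.} If $\xi$ is an $L$-Lipschitz shrinkage function, then
\begin{equation}\label{lip}
\|\xi(A)-\xi(A')\|_\F\le L\,\|A-A'\|_\F
\end{equation}
for all $A,A'\in\R^{N\times M}$; see \cite{ACP}. One can check this by applying the odd extension of $\xi$ to the two Hermitized matrices and expanding both sides in their eigenbases.

\paragraph{Concentration on the orthogonal group.} A function on $O(n)$ that is $L$-Lipschitz for the Frobenius norm has variance at most $CL^2$ under Haar measure. On each of the two components, this follows from the sub-Gaussian concentration in \cite[Theorem 5.17]{Meckes} when $n\ge3$, and from the bounded diameter when $n\le2$. Multiplication by a fixed reflection exchanges the components and moves each point by distance $2$. So the two conditional means differ by at most $2L$. By the Efron--Stein inequality, the bound extends to functions of two independent Haar matrices.

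\end{document}
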